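# The Price of Independent Interpretability: A Sharp Threshold of One Half for Regression with Uncorrelated Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression coefficients can be read one at a time only when the selected variables are not strongly correlated. The Independently Interpretable Lasso (IILasso) of Takada, Suzuki and Fujisawa searches for such models, but its guarantees require conditions on the design. We ask what any efficient method can guarantee on an arbitrary design. The answer is one half of the variance explained by the best model with uncorrelated variables. A deterministic polynomial-time algorithm attains this fraction whenever the correlations in the output are capped at $\rho\ge0.981$. For every cap $\rho$, the convex version of IILasso followed by a merging step attains $\rho^2/(1+\rho^2)$. A fraction $1/2-\varepsilon$ is attainable with a condition number depending only on $\varepsilon$. Conversely, attaining $1/2+\varepsilon$ is NP-hard. This holds even when an uncorrelated model fits the response exactly and the output may contain correlations as large as $1-p^{-1+\delta}$, where $p$ is the number of variables.

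## 1 Introduction

A sparse linear model is expected both to predict and to explain. The second purpose fails when two selected variables are nearly collinear, because neither coefficient then describes a separate contribution. Sparsity alone does not prevent this.

Two lines of research address the problem. The first modifies the penalty. It includes Uncorrelated Lasso [8], the exclusive Lasso [7, 15] and IILasso [23], which charges each pair of active variables according to their correlation. The error bound in [23] assumes a generalized restricted eigenvalue condition. The corresponding bound for local minimizers assumes a sparse eigenvalue condition that involves the inactive variables. The second line imposes explicit limits on pairwise correlations or on the condition number, and solves a mixed-integer program [5, 24]. Its output is free of collinearity, but no polynomial bound on its running time is available.

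Both lines leave a basic question open. Suppose that some model with uncorrelated variables fits well, and assume nothing about the other variables. How much of that fit can an efficient method keep while avoiding collinearity?

We show that it can keep one half, and no more unless P = NP. Our contributions are the following.

- On every design, convex IILasso followed by merging meets any correlation cap $\rho$ and keeps a fraction $\rho^2/(1+\rho^2)$ of the fit.
- For $\rho\ge\cos(\pi/16)$, a second convex program raises this fraction to exactly $1/2$.
- A randomized algorithm keeps $1/2-\varepsilon$ with a condition number that does not depend on the dimension.
- Keeping $1/2+\varepsilon$ is NP-hard, even without noise, with no limit on the model size, and with a cap that tends to one.

On the hard instances, a perfectly accurate and perfectly uncorrelated model exists, and accurate sparse models are easy to compute. Yet an efficient method that always explains 51% of the variance must sometimes return two variables that are almost duplicates.

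Section 2 formulates the problem, gives the merging algorithm and reviews earlier work. Section 3 states the theorems, Section 4 illustrates them, and Section 5 concludes. Proofs of the theorems are in the appendices.

**Notations.** The design $X\in\mathbb R^{n\times p}$ and the response $y\neq0$ are centered, and $X$ is standardized. Running times refer to rational data of this form. In all formulas we divide $X$ and $y$ by $\sqrt n$, so that each column $X_j$ is a unit vector. Put $\Sigma=X^\top X$, $r_{jk}=|\Sigma_{jk}|$ and $b=X^\top y$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $|\beta|$ is the entrywise absolute value, and $J$ is the all-ones matrix.

## 2 Proposed Method

### 2.1 Regression under a Correlation Cap

Twice the IILasso objective is

$$
L(\beta)=\|y-X\beta\|^2+2\lambda\|\beta\|_1+\mu\,|\beta|^\top R\,|\beta| , \tag{1}
$$

where $\mu$ is the product $\lambda\alpha$ of [23]. We also allow $\lambda=0$. The choice $R_{jk}=r_{jk}^2$ makes (1) convex. Takada et al. note that this choice may leave too much correlation. Their experiments use instead the nonconvex choice $R_{jk}=r_{jk}/(1-r_{jk})$ with zero diagonal. We state the goal without reference to any penalty.

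**Definition 1.** A set $T\subseteq\{1,\dots,p\}$ is *$\rho$-admissible* if $r_{jk}\le\rho$ for all distinct $j,k\in T$. Its coefficient of determination is

$$
\operatorname{Fit}(T)=1-\min_{\operatorname{supp}(\beta)\subseteq T}\frac{\|y-X\beta\|^2}{\|y\|^2}.
$$

We write $\mathrm{OPT}$ for the largest fit of a $0$-admissible set.

We seek a $\rho$-admissible set whose fit is a large fraction of $\mathrm{OPT}$. Theorems 2 and 8 also cover benchmarks that are not exactly uncorrelated.

### 2.2 Optimization

Fix $\rho\in(0,1)$, and write $j\sim k$ if $j\ne k$ and $r_{jk}>\rho$. Summing over ordered pairs, define

$$
P_\rho(\beta)=\sum_{j\sim k}\bigl(|\beta_j\beta_k|-\Sigma_{jk}\beta_j\beta_k\bigr),
\qquad
\Phi(\beta)=\|y-X\beta\|^2+P_\rho(\beta).
$$

> **Algorithm 1 (Merging).** While $\operatorname{supp}(\beta)$ contains a pair $j\sim k$:
>
> 1. Form one candidate by setting $\beta_j\leftarrow\operatorname{sgn}(\beta_j)(|\beta_j|+|\beta_k|)$ and $\beta_k\leftarrow0$.
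> 2. Form another with the roles of $j$ and $k$ exchanged.
> 3. Replace $\beta$ by the candidate with the smaller value of $\Phi$.

**Proposition 1.** *Started from $\beta$, Algorithm 1 stops within $p$ steps. Its output $\tilde\beta$ has $\rho$-admissible support, and*

$$
\|\tilde\beta\|_1=\|\beta\|_1,\qquad \|y-X\tilde\beta\|^2\le\|y-X\beta\|^2+P_\rho(\beta).
$$

*Proof.* On the support of $\beta$, put

$$
a_j=|\beta_j|,\qquad u_j=\operatorname{sgn}(\beta_j)X_j,\qquad C_{jk}=(1-\langle u_j,u_k\rangle)\,\mathbf 1\{j\sim k\}. \tag{2}
$$

Then $P_\rho(\beta)=a^\top Ca$ and $\Phi=\|y-\sum_j a_ju_j\|^2+a^\top Ca$. Move $a$ along $t(e_j-e_k)$, where $j\sim k$. The coefficient of $t^2$ in $\Phi$ is $\|u_j-u_k\|^2-2C_{jk}=0$. Thus $\Phi$ is affine on the segment joining the two candidates. This segment contains $\beta$, so $\Phi$ does not increase. Each step preserves the $\ell_1$ norm and removes a variable. At termination $P_\rho(\tilde\beta)=0$. ∎

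We use two starting points. The first is a minimizer of convex IILasso. The second is $\hat\beta_j=\hat x_jb_j/2$, where $\hat x$ solves

$$
\min_{x\ge0}\ \Bigl\|y-\tfrac12\sum_j x_jb_jX_j\Bigr\|^2+\tfrac14\sum_j x_jb_j^2
\quad\text{subject to}\quad
\sum_{k:\ r_{jk}^2>1/2}x_k\le1\ \text{ for all } j. \tag{3}
$$

Both are convex quadratic programs, the first after introducing variables $a\ge|\beta|$. Such programs can be solved exactly in polynomial time [16].

### 2.3 Related Work

Das and Kempe [10] bound the approximation ratio of greedy subset selection. Thiery and Ward [25] treat matroid constraints, which include choosing one variable from each correlated group. The spectral bounds in both papers involve the smallest sparse eigenvalue of the whole design, so they vanish in the presence of near duplicates.

Altschuler et al. [2] need only the conditioning of the optimal set. If $s$ uncorrelated variables fit $y$ exactly, their analysis gives fit $1-\varepsilon$ after $O(s/\varepsilon)$ greedy steps. It does not control the correlations in the output. Restricted invertibility theorems [22] control the conditioning and the size of a selected set, but not its fit to a response.

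Known lower bounds for sparse regression [13, 18] concern a limit on the number of variables. The lower bound for partition constraints in [6] is derived from sparse regression. Our lower bound has no size limit, holds when the true variables are orthonormal, and is matched by an algorithm. We know of no earlier constant ratio on arbitrary designs for the problem of Section 2.1, and of no earlier sharp threshold.

Several of our tools have well-known origins.

- Moving mass along an edge is the argument of Motzkin and Straus [19]. It also underlies pivotal sampling [11] and pipage rounding [1].
- Bounding an approximation error by a sampling variance is Maurey's method [20].
- The trimming in Appendix C adapts the barrier method [4], in the randomized one-pass style of [9].
- Decoding label cover from degree-one Fourier coefficients is standard; see [14].

## 3 Theoretical Results

We first give the algorithmic guarantees and then show that one half cannot be improved. No result in Sections 3.1 and 3.2 assumes an eigenvalue condition on the design.

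### 3.1 Guarantee for Convex IILasso

**Theorem 2.** *Let $R_{jk}=r_{jk}^2$, $\mu=\rho^{-2}$ and $\lambda\ge0$. Apply Algorithm 1 to a minimizer of (1). The output $\tilde\beta$ has $\rho$-admissible support $T$, and*

$$
\|y-X\tilde\beta\|^2+2\lambda\|\tilde\beta\|_1\le\min_\beta L(\beta).
$$

*Suppose that $\lambda=0$, and that a least squares solution $\beta^\circ$ on a set $S$ satisfies $|\beta^\circ|^\top R|\beta^\circ|\le B\|X\beta^\circ\|^2$ for some $B>0$. Then*

$$
\operatorname{Fit}(T)\ge\frac{\rho^2}{\rho^2+B}\operatorname{Fit}(S).
$$

*In particular, $\operatorname{Fit}(T)\ge\frac{\rho^2}{1+\rho^2}\,\mathrm{OPT}$.*

Appendix A contains the proof. Convex IILasso may select correlated variables, but its penalty already covers the cost of removing them.

There is also a bound on the prediction error. In *randomized merging*, the candidate that keeps $j$ is chosen with probability $|\beta_j|/(|\beta_j|+|\beta_k|)$.

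**Corollary 3.** *Let $y=X\beta^*+\xi$, where $\operatorname{supp}(\beta^*)$ is $0$-admissible and $\|X^\top\xi\|_\infty\le\lambda$. With randomized merging in Theorem 2,*

$$
\mathrm E\|X(\tilde\beta-\beta^*)\|^2\le\frac{\|X\beta^*\|^2}{1+\rho^2}+2\lambda\|\beta^*\|_1,
$$

*where the expectation is over the merging.*

For independent sub-Gaussian noise of level $\sigma$, the condition on $\xi$ holds with high probability for $\lambda$ of order $\sigma\sqrt{\log p/n}$.

### 3.2 Attaining One Half

**Theorem 4.** *Let $\cos(\pi/16)\le\rho<1$. Started from the solution of (3), Algorithm 1 returns a vector whose support $T$ is $\rho$-admissible and satisfies*

$$
\operatorname{Fit}(T)\ge\tfrac12\,\mathrm{OPT}.
$$

We prove this in Appendix B. A pairwise cap does not exclude near dependence among many variables. The next theorem excludes it at an arbitrarily small further loss.

**Theorem 5.** *Fix a rational $\varepsilon\in(0,1/8]$. A randomized polynomial-time algorithm returns a set $T$ such that*

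$$
\varepsilon^{7}I\preceq\Sigma_{TT}\preceq4\varepsilon^{-4}I\ \text{ always},
\qquad
\mathrm E\operatorname{Fit}(T)\ge\bigl(\tfrac12-4\varepsilon\bigr)\mathrm{OPT}.
$$

The algorithm and its analysis are in Appendix C. Every variance inflation factor of the output is at most $\varepsilon^{-7}$, whatever $n$ and $p$ are. We have not optimized the exponents.

### 3.3 Optimality of One Half

**Theorem 6.** *Fix $\varepsilon,\delta\in(0,1/4)$, and put $\Delta=p^{-1+\delta}$. It is NP-hard to distinguish the following cases.*

- *(Yes) $\mathrm{OPT}=1$.*
- *(No) Every $(1-\Delta)$-admissible set has fit at most $1/2+\varepsilon$.*

*This holds even if the variables form known blocks of bounded size, with $\Sigma_{jk}>1-\Delta$ within blocks and $r_{jk}<\Delta$ between blocks.*

Appendix D gives the reduction. The hard designs have nearly the block structure of the simulation in [23], with one active variable in each block.

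Assume P ≠ NP. By Theorems 4 and 6, **the best polynomial-time approximation ratio is exactly $1/2$ for every fixed cap $\rho\in[\cos(\pi/16),1)$.** Fit and admissibility can be checked in polynomial time, so a randomized algorithm with a better ratio would imply NP = RP.

The same threshold governs the other usual diagnostics. A set that is not $(1-\Delta)$-admissible has condition number above $p^{1-\delta}$, and a variance inflation factor above $p^{1-\delta}/2$. So the collinearity that an efficient method must tolerate jumps at one half, from a constant to nearly $p$.

The exponent in $\Delta$ is best possible. Suppose that $\mathrm{OPT}=1$, and let $T$ be any maximal $\rho$-admissible set. Each true variable is within distance $\sqrt{2(1-\rho)}$ of some $\pm X_k$ with $k\in T$. The true coefficients have $\ell_1$ norm at most $\sqrt p\,\|y\|$. Hence $\operatorname{Fit}(T)\ge1-2p(1-\rho)$.

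Theorem 6 also limits every efficient algorithm for the nonconvex objective used in [23].

**Corollary 7.** *Let $R_{jk}=r_{jk}/(1-r_{jk})$ with zero diagonal. Fix $\mu>0$ and $\varepsilon\in(0,1/4)$. Given $(X,y,\lambda)$, it is NP-hard to distinguish $\min L\le\varepsilon L(0)$ from $\min L\ge(1/2-\varepsilon)L(0)$.*

Finally, the dependence on $B$ in Theorem 2 is sharp for $B\ge1$ as $\rho\to1$.

**Theorem 8.** *Let $\varepsilon,\delta,\Delta$ be as in Theorem 6. Let $R_{jk}=r_{jk}^2$, and let $B=\tau^{-2}$ for a rational $\tau\in(0,1]$. It is NP-hard to distinguish the following cases.*

- *(Yes) $y=X\beta^*$ for some $\beta^*$ with $|\beta^*|^\top R|\beta^*|\le(B+\varepsilon)\|y\|^2$, whose support is $(2/s)$-admissible, where $s=|\operatorname{supp}(\beta^*)|$.*
- *(No) Every $(1-\Delta)$-admissible set has fit at most $1/(1+B)+\varepsilon$.*

Thus the convex IILasso penalty of the true model determines how much of its fit can be recovered in the worst case. Small pairwise correlations in the benchmark do not by themselves allow any constant ratio. Both results are proved in Appendix D.

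## 4 Numerical Examples

The values in this section come from the formulas above; we ran no simulations.

**Table 1.** Fraction of $\mathrm{OPT}$ attainable in polynomial time.

| cap $\rho$ | 0.5 | 0.7 | 0.8 | 0.9 | 0.95 | $[0.981,1)$ |
|---|---|---|---|---|---|---|
| guaranteed | 0.200 | 0.328 | 0.390 | 0.447 | 0.474 | **0.5** |
| upper bound if P ≠ NP | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | **0.5** |

A small example shows where one half comes from. Let $y,e_1,\dots,e_s$ be orthonormal, and consider the $s$ pairs

$$
X_{i,\pm}=\sqrt{1-1/s}\;e_i\pm y/\sqrt s .
$$

The two members of one pair fit $y$ exactly, but their correlation is $1-2/s$. Any choice of one member from each pair has fit $s/(2s-1)$, because the components $e_i$ cannot cancel. Our reduction perturbs this example so that they do cancel for a hidden choice of signs, which is NP-hard to find.

## 5 Conclusion

On arbitrary designs, efficient regression without collinearity can keep one half of the fit of the best uncorrelated model, and no more unless P = NP. Convex IILasso with merging approaches this limit as the cap tends to one. A guarantee above one half therefore needs an assumption beyond uncorrelated active variables. The exact ratio for a fixed cap below $\cos(\pi/16)$ remains open; we have shown that it lies between $\rho^2/(1+\rho^2)$ and $1/2$.

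## A Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Use the notation (2), and put $t_{jk}=\langle u_j,u_k\rangle$. For all $j,k$,

$$
C_{jk}\le\rho^{-2}\,t_{jk}^2(1-t_{jk}).
$$

Indeed, the right side is nonnegative, and $t_{jk}^2>\rho^2$ when $j\sim k$. Moreover,

$$
\sum_{j,k}a_ja_kt_{jk}^3=\Bigl\|\sum_ja_j\,u_j^{\otimes3}\Bigr\|^2\ge0.
$$

Hence every $\beta$ satisfies

$$
P_\rho(\beta)\le\rho^{-2}\,|\beta|^\top R|\beta| . \tag{A.1}
$$

Proposition 1 now gives the first claim.

Let $\lambda=0$. Since $\langle y,X\beta^\circ\rangle=\|X\beta^\circ\|^2=\operatorname{Fit}(S)\|y\|^2$, we have

$$
L(t\beta^\circ)\le\|y\|^2-\bigl(2t-t^2(1+\mu B)\bigr)\operatorname{Fit}(S)\|y\|^2 .
$$

Take $t=1/(1+\mu B)$ to obtain the second claim. If $S$ is $0$-admissible, then $R_{SS}=\Sigma_{SS}=I$, so we may take $B=1$. ∎

*Proof of Corollary 3.* Let $\hat\beta$ minimize (1), and put $f=X\beta^*$. A randomized merging step preserves the mean of $\beta$. The function $\|f-X\beta\|^2+P_\rho(\beta)$ is affine along that step, by the proof of Proposition 1. Together with (A.1), this gives

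$$
\mathrm E\|f-X\tilde\beta\|^2\le\|f-X\hat\beta\|^2+\mu|\hat\beta|^\top R|\hat\beta| .
$$

For any $\beta$, expand $L(\hat\beta)\le L(\beta)$ and use $\langle\xi,X(\hat\beta-\beta)\rangle\le\lambda(\|\hat\beta\|_1+\|\beta\|_1)$. The right side above is then at most

$$
\|f-X\beta\|^2+\mu|\beta|^\top R|\beta|+4\lambda\|\beta\|_1 .
$$

Take $\beta=\beta^*/(1+\mu)$, and note that $\mu\ge1$. ∎

## B Proof of Theorem 4

**Lemma B.1.** *Let a finite graph carry unit vectors $u_j$ and weights $x_j>0$. Suppose that every ball of radius 4 in the graph has weight at most 1. Put $C_{jk}=(1-\langle u_j,u_k\rangle)\mathbf 1\{j\sim k\}$. Then, for all real $c_j$,*

$$
\sum_{j,k}C_{jk}\,x_jc_j\,x_kc_k\le\sum_jx_jc_j^2 .
$$

*Proof.* Suppose that the largest eigenvalue $\vartheta$ of the nonnegative matrix $(\sqrt{x_j}\,C_{jk}\sqrt{x_k})$ exceeds 1. By the Perron–Frobenius theorem, there are a vector $f$ and a vertex $j_0$ with

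$$
\vartheta f_j=\sum_kC_{jk}x_kf_k,\qquad 0\le f_j\le1,\qquad f_{j_0}=1 .
$$

For a vertex set $A$, put

$$
x(A)=\sum_{j\in A}x_j,\qquad F(A)=\sum_{j\in A}x_jf_j,\qquad m(A)=\sum_{j\in A}x_jf_ju_j .
$$

Then $\|m(A)\|\le F(A)\le x(A)$.

Suppose that $F(A)>0$. Let $A'$ be disjoint from $A$ and contain every neighbor of $A$ outside $A$. By Cauchy–Schwarz, and since $1-\langle u_j,u_k\rangle\ge0$ for all pairs,

$$
\begin{aligned}
\frac{F(A)^2}{x(A)}
&<\vartheta\sum_{j\in A}x_jf_j^2
\le\sum_{j\in A}\ \sum_{k\in A\cup A'}x_jf_j\,x_kf_k\,(1-\langle u_j,u_k\rangle)\\
&=F(A)^2+F(A)F(A')-\|m(A)\|^2-\langle m(A),m(A')\rangle .
\end{aligned}
$$

The last two terms together are at most $F(A')^2/4$. They are also at most $F(A)F(A')$. These two bounds give

$$
\frac{F(A)}{\sqrt{x(A)}}<F(A)+\frac{F(A')}2, \tag{B.1}
$$

$$
F(A)<x(A)\bigl(F(A)+2F(A')\bigr). \tag{B.2}
$$

Let $A_1$ be the ball of radius 1 around $j_0$. Let $A_2,A_3,A_4$ be the sets of vertices at distances $2,3,4$ from $j_0$. Write $\ell_i=x(A_i)$, $F_i=F(A_i)$ and $t=\ell_3+\ell_4$. The eigenvalue equation at $j_0$ gives $\vartheta\le2F_1$, so $\ell_1\ge F_1>1/2$. Since $\ell_1+\dots+\ell_4\le1$,

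$$
F_2+t\le1-\ell_1<F_1 . \tag{B.3}
$$

Apply (B.1) with $A=A_1\cup A_2$ and $A'=A_3$. Here $x(A)^{-1/2}\ge(1-t)^{-1/2}\ge1+t/2$, so

$$
F_3>t(F_1+F_2).
$$

In particular $F_3>0$. Now apply (B.2) with $A=A_3$ and $A'=A_2\cup A_4$, and then use (B.3):

$$
F_3<\ell_3(\ell_3+2\ell_4+2F_2)\le t^2+2tF_2\le t(F_1+F_2).
$$

The last two displays contradict each other. ∎

*Proof of Theorem 4.* Let $S$ attain $\mathrm{OPT}$. Bessel's inequality gives $\sum_{k\in S}r_{jk}^2\le1$ for every $j$, so at most one $k\in S$ has $r_{jk}^2>1/2$. Thus the indicator vector of $S$ is feasible for (3). Its objective value is $(1-\mathrm{OPT}/2)\|y\|^2$.

The angle $\arccos r_{jk}$ between two lines satisfies the triangle inequality, and it is below $\pi/16$ when $j\sim k$. Any two vertices at graph distance at most 4 therefore have $r_{jk}^2>1/2$. So the constraints of (3) allow us to apply Lemma B.1 on $\operatorname{supp}(\hat\beta)$, with weights $\hat x_j$ and $c_j=|b_j|/2$. It gives

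$$
P_\rho(\hat\beta)\le\tfrac14\sum_j\hat x_jb_j^2 .
$$

Hence $\Phi(\hat\beta)$ is at most the optimal value of (3). Proposition 1 completes the proof. ∎

## C Proof of Theorem 5

We draw a determinantal sample and then trim both ends of its spectrum. The lower end is handled by the following lemma.

**Lemma C.1.** *Let $\Gamma\succ0$ and $\kappa>0$. One can sample in polynomial time an index set $D$ such that $\Gamma_{D^cD^c}\succeq\kappa I$ always, and $\Pr(j\in D)\le\kappa(\Gamma^{-1})_{jj}$ for every $j$.*

*Proof.* Start with $U=\Gamma$ and visit the indices in order. Let $H$ be $U^{-1}$, padded with zeros at the deleted indices. At index $j$, put $h=H_{jj}$ and $g=He_j$.

With probability $\min(1,\kappa h)$, delete row and column $j$ and put $j$ in $D$. This changes $H$ by $-gg^\top/h$. Otherwise subtract $\kappa$ from $U_{jj}$. In that case $\kappa h<1$, so $U$ stays positive definite, and $H$ changes by $\kappa gg^\top/(1-\kappa h)$.

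The expected change in $H$ is zero if $\kappa h<1$, and negative semidefinite otherwise. Hence $\mathrm EH\preceq\Gamma^{-1}$ throughout, which bounds the deletion probabilities. The final matrix $U$ is $\Gamma_{D^cD^c}-\kappa I$. ∎

*Proof of Theorem 5.* We may assume that $\|y\|=1$ and $b\ne0$.

**Step 1: relaxation.** Consider maximizing $\sum_jx_jb_j^2$ subject to $x\ge0$ and $\sum_jx_jX_jX_j^\top\preceq I$. The indicator vector of a $0$-admissible set is feasible, so the optimal value is at least $\mathrm{OPT}$. The feasible set contains $[0,1/p]^p$ and lies in $[0,1]^p$. The ellipsoid method therefore finds a rational feasible point within $\varepsilon\max_jb_j^2\le\varepsilon\,\mathrm{OPT}$ of the optimum. Multiplying it by $1-\varepsilon$, we obtain $x$ with

$$
M:=\sum_jx_jX_jX_j^\top\preceq(1-\varepsilon)I,
\qquad
\nu:=\sum_jx_jb_j^2=y^\top My\ge(1-2\varepsilon)\mathrm{OPT}.
$$

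Discard the indices with $x_j=0$, and put $d_j=x_j/\varepsilon$.

**Step 2: sampling.** The matrix $K_{jk}=\sqrt{x_jx_k}\,\Sigma_{jk}$ has the same nonzero eigenvalues as $M$. Hence $\Lambda=K(I-K)^{-1}$ satisfies $0\preceq\Lambda\preceq K/\varepsilon$. Draw $T_0$ from the determinantal distribution

$$
\Pr(T_0=A)=\frac{\det\Lambda_{AA}}{\det(I+\Lambda)} .
$$

This distribution can be sampled in polynomial time, and it satisfies $\Pr(A\subseteq T_0)=\det K_{AA}$ [17]. For $v=\sum_{j\in T_0}b_jX_j$, it follows that $\mathrm E\langle y,v\rangle=\nu$ and

$$
\mathrm E\|v\|^2=\nu+\sum_{j,k}x_jx_kb_jb_k(\Sigma_{jk}-\Sigma_{jk}^3)\le\nu+\|My\|^2\le2\nu . \tag{C.1}
$$

Here we used that the entrywise cube of $\Sigma$ is positive semidefinite.

We need two more facts. First, Fischer's inequality gives

$$
\Pr(T_0=A\cup\{j\})\le\Lambda_{jj}\Pr(T_0=A)\le d_j\Pr(T_0=A)\qquad(j\notin A).
$$

So, given $T_0\cap\{1,\dots,j-1\}$, the odds of $j\in T_0$ are at most $d_j$.

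Second, let $A\ni j$ have positive probability. Then $K_{AA}\succeq\varepsilon\Lambda_{AA}\succ0$, and

$$
(\Sigma_{AA}^{-1})_{jj}=x_j(K_{AA}^{-1})_{jj}\le d_j(\Lambda_{AA}^{-1})_{jj}=d_j\,\frac{\Pr(T_0=A\setminus\{j\})}{\Pr(T_0=A)} .
$$

Averaging over $A$ gives $\mathrm E\bigl[\mathbf 1\{j\in T_0\}(\Sigma_{T_0T_0}^{-1})_{jj}\bigr]\le d_j$.

**Step 3: lower trimming.** Apply Lemma C.1 to $\Sigma_{T_0T_0}$ with $\kappa=\varepsilon^7$. The deleted set $D_1$ satisfies

$$
\Pr(j\in D_1)\le\varepsilon^6x_j . \tag{C.2}
$$

**Step 4: upper trimming.** Start from the $n\times n$ matrix $U_0=\varepsilon^{-4}I$. For $j=1,2,\dots$, put

$$
h_j=X_j^\top U_{j-1}^{-1}X_j,\qquad \omega_j=\lceil1+(1+d_j)h_j\rceil,
$$

$$
U_j=\begin{cases}U_{j-1}-X_jX_j^\top/\omega_j,& j\in T_0,\\ U_{j-1}+d_jX_jX_j^\top,& j\notin T_0.\end{cases}
$$

Since $\omega_j>h_j$, every $U_j$ is positive definite. Let

$$
Z_j=\frac{U_{j-1}^{-1}X_jX_j^\top U_{j-1}^{-1}}{1+d_jh_j}.
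$$

By the Sherman–Morrison formula, $U_j^{-1}-U_{j-1}^{-1}\preceq Z_j$ in the first case, and $U_j^{-1}-U_{j-1}^{-1}=-d_jZ_j$ in the second. The bound on the odds therefore gives $\mathrm EU_j^{-1}\preceq\varepsilon^4I$, and so $\mathrm Eh_j\le\varepsilon^4$. Also $\|U_j^{-1}\|\le(1+1/d_j)\|U_{j-1}^{-1}\|$, so the integers $\omega_j$ have polynomial length.

Put $\theta=\varepsilon^{-4}+\varepsilon^{-1}$. Since $U_0+\sum_jd_jX_jX_j^\top\preceq\theta I$, we have $U_j\preceq\theta I$ for all $j$. Positive definiteness of the last $U_j$ gives

$$
\sum_{j\in T_0}X_jX_j^\top/\omega_j\preceq\theta I . \tag{C.3}
$$

Define $\zeta_j=(1+d_j)(h_j-1/\theta)\ge0$. As $1+d_j\le\theta$, we have $\omega_j\le\lceil2+\zeta_j\rceil$. The variable $\zeta_j$ is determined by the earlier indices. Given these, $j\in T_0$ has probability at most $d_j/(1+d_j)$. Thus

$$
\mathrm E\bigl[\mathbf 1\{j\in T_0\}\zeta_j\bigr]\le d_j(\varepsilon^4-1/\theta)\le\varepsilon^6x_j . \tag{C.4}
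$$

Let $D_2=\{j\in T_0:\zeta_j>1\}$ and $D=D_1\cup D_2$. The algorithm returns $T=T_0\setminus D$. Step 3 gives $\Sigma_{TT}\succeq\varepsilon^7I$. Since $\omega_j\le3$ on $T$, (C.3) gives $\Sigma_{TT}\preceq3\theta I\preceq4\varepsilon^{-4}I$.

**Step 5: fit.** We have $\omega_j\le4\zeta_j$ on $D_2$, and $\omega_j\le3$ on $D_1\setminus D_2$. By (C.2) and (C.4),

$$
\mathrm E\sum_{j\in D}\omega_jb_j^2\le7\varepsilon^6\nu .
$$

Let $e=\sum_{j\in D}b_jX_j$. Then $\mathrm E\langle y,e\rangle\le7\varepsilon^6\nu$. By (C.3), $\|e\|^2\le\theta\sum_{j\in D}\omega_jb_j^2$, so $\mathrm E\|e\|^2\le8\varepsilon^2\nu$. Together with (C.1), this yields $\mathrm E\|v-e\|^2\le2(1+2\varepsilon)^2\nu$.

The predictor $(v-e)/2$ uses only variables in $T$. Therefore

$$
\mathrm E\operatorname{Fit}(T)\ge\mathrm E\langle y,v-e\rangle-\tfrac14\mathrm E\|v-e\|^2
\ge\bigl(\tfrac12-2\varepsilon-2\varepsilon^2-7\varepsilon^6\bigr)\nu
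\ge\bigl(\tfrac12-4\varepsilon\bigr)\mathrm{OPT}.\qquad∎
$$

## D Proofs of Theorems 6 and 8 and Corollary 7

We use the label cover theorem [3, 21], in the regular form obtained from [12].

> For every $\gamma>0$ there are finite alphabets $\mathcal A,\mathcal B$ for which the following problem is NP-hard. The input is a biregular bipartite graph on $U\cup V$, with a map $\pi_{uv}:\mathcal A\to\mathcal B$ on each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. One must distinguish instances in which some labeling satisfies every edge from instances in which no labeling satisfies more than a fraction $\gamma$ of the edges.

We first turn this into a problem about hidden signs.

**Lemma D.1.** *For every $\eta>0$ there is a constant $c$ for which the following problem is NP-hard. The input consists of:*

- *a rational doubly stochastic $m\times m$ matrix $W$ with $\|W-J/m\|\le\eta$;*
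- *for each $i$, a nonempty set $\mathcal C_i\subset\mathbb R^m$ of at most $c$ vectors $w$, each with $w_i\ge0$ and $|w_k|=W_{ik}$ for all $k$.*

*One must distinguish two cases.*

- *(Yes) Some $\sigma\in\{\pm1\}^m$ has $(\sigma_iW_{ik}\sigma_k)_k\in\mathcal C_i$ for all $i$.*
- *(No) For all $z\in\mathbb R^m$, $\ \sum_i\max_{w\in\mathcal C_i}\langle w,z\rangle^2\le\eta^2\|z\|^2$.*

*Proof.* Choose $\gamma$ and an integer $q$ with $\gamma+1/q\le\eta^2$. The index set is $U^q\times V\times\{\pm1\}^{\mathcal B}$, which has polynomial size $m$.

Let $i$ be an index with first component $(u_1,\dots,u_q)$. Draw a random index $k=(\mathbf u,v,\chi)$ as follows. Pick $t\in\{1,\dots,q\}$ uniformly, pick a uniform neighbor $v$ of $u_t$, and pick $\mathbf u$ and $\chi$ uniformly. Let $W_{ik}$ be the probability of drawing $k$. By biregularity, $k$ is uniform when $i$ is, so $W$ is doubly stochastic.

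For $\mathbf a\in\mathcal A^q$, define $w^{i,\mathbf a}$ through the same experiment, by

$$
\langle w^{i,\mathbf a},z\rangle=\mathrm E\bigl[\chi_{\pi_{u_tv}(a_t)}\,z_k\bigr].
$$

Let $\mathcal C_i$ consist of those vectors $w=\pm w^{i,\mathbf a}$ that satisfy $w_i\ge0$ and $|w_k|=W_{ik}$ for all $k$. There are at most $c=2|\mathcal A|^q$ of them.

*Completeness.* Suppose that $\ell$ satisfies every edge. Put $\sigma_{(\mathbf u,v,\chi)}=\chi_{\ell(v)}$ and $a_t=\ell(u_t)$. Then $w^{i,\mathbf a}_k=W_{ik}\sigma_k$, so $\sigma_iw^{i,\mathbf a}$ is the required member of $\mathcal C_i$. In particular, an instance in which some $\mathcal C_i$ is empty can be rejected at once.

*The bound on $W$.* Normalize $z$ so that $\|z\|^2=m$. Let $z_v(\chi)$ be the average of $z_{(\mathbf u,v,\chi)}$ over $\mathbf u$, so that $\mathrm E_{v,\chi}\,z_v(\chi)^2\le1$. Every function $f$ on $U$ satisfies

$$
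\mathrm E_{u_1,\dots,u_q}\Bigl(\frac1q\sum_tf(u_t)\Bigr)^2\le(\mathrm Ef)^2+\frac1q\,\mathrm Ef^2 . \tag{D.1}
$$

Suppose that $z$ has mean zero, and take $f(u)=\mathrm E_{v\sim u,\chi}\,z_v(\chi)$, where $v\sim u$ denotes a uniform neighbor. Then $\mathrm Ef=0$, $\mathrm Ef^2\le1$ and $(Wz)_i=\frac1q\sum_tf(u_t)$. Hence $\|W-J/m\|^2\le1/q\le\eta^2$.

*Soundness.* Now let $z$ be any vector with $\|z\|^2=m$. For $l\in\mathcal B$, put $\hat z_v(l)=\mathrm E_\chi[\chi_l\,z_v(\chi)]$. Bessel's inequality gives $\mathrm E_v\sum_l\hat z_v(l)^2\le1$. Take

$$
f(u)=\max_{a\in\mathcal A}\ \mathrm E_{v\sim u}\,|\hat z_v(\pi_{uv}(a))| ,
$$

and let $\ell(u)$ attain the maximum. Then $\mathrm Ef^2\le1$, and $|\langle w,z\rangle|\le\frac1q\sum_tf(u_t)$ for all $w\in\mathcal C_i$.

Let $\phi_v(l)$ be the fraction of neighbors $u$ of $v$ with $\pi_{uv}(\ell(u))=l$. By Cauchy–Schwarz,

$$
(\mathrm Ef)^2=\Bigl(\mathrm E_v\sum_l\phi_v(l)|\hat z_v(l)|\Bigr)^2\le\mathrm E_v\sum_l\phi_v(l)^2\le\mathrm E_v\max_l\phi_v(l).
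$$

The last quantity is the fraction of edges satisfied when each $v$ receives its most frequent label. In a No instance of label cover it is at most $\gamma$. Inequality (D.1) then gives $\frac1m\sum_i\max_{w\in\mathcal C_i}\langle w,z\rangle^2\le\gamma+1/q\le\eta^2$. ∎

*Proof of Theorems 6 and 8.* Theorem 6 uses $\tau=1$. Choose a rational $\eta\in(0,1/4)$ with

$$
\frac{\tau^2}{\tau^2+1-4\eta}\le\frac{\tau^2}{\tau^2+1}+\varepsilon ,
$$

and take an instance of Lemma D.1. We may assume that $m$ exceeds any fixed constant. Write $W_i$ for the $i$-th row of $W$.

**Step 1: construction.** Put $\theta=1-\eta$ and

$$
G=I-J/m-\theta^2(I-W)(I-W)^\top . \tag{D.2}
$$

Then $G\mathbf 1=0$. For $z\perp\mathbf 1$ we have $\theta\|(I-W)^\top z\|\le(1-\eta)(1+\eta)\|z\|\le\|z\|$, so $G\succeq0$. Choose vectors $g_1,\dots,g_m$ with Gram matrix $G$. They sum to zero.

Let $N=m^{2\lceil1/\delta\rceil-1}$ and $s=mN$. Then $s$ is a perfect square, and $N\ge s^{1-\delta/2}$. Take orthonormal vectors $e_{il}$ for $i\le m$ and $l\le N$, and put

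$$
d_{il}=e_{il}-\frac1N\sum_{l'}e_{il'} .
$$

There is one block for each pair $(i,l)$. It contains one variable for each $\varsigma\in\{\pm1\}$ and $w\in\mathcal C_i$. In an orthogonal sum of four spaces, define

$$
X_{i,l,\varsigma,w}=d_{il}\ \oplus\ \frac{\theta(e_i-w)}{\sqrt N}\ \oplus\ \frac{\varsigma g_i}{\sqrt N}\ \oplus\ \frac{\varsigma\tau}{\sqrt s},
\qquad
y=0\oplus0\oplus0\oplus1 .
$$

The conditions on $w$ give $\|e_i-w\|=\|e_i-W_i\|$. By (D.2), every variable therefore has squared norm

$$
v_0=1-(1-\tau^2)/s\in[1/2,1].
$$

At the end we divide all vectors, including $y$, by $\sqrt{v_0}$. This changes neither correlations nor fits. Note that $v_0=1$ when $\tau=1$.

The first component of a variable has squared norm $1-1/N$. The other three together have squared norm at most $1/N$. So correlations within a block are at least $1-2/N$. For $\tau=1$, correlations between blocks are at most $2/N$ in absolute value. Since $s\le p\le2cs$, we have $2/N<\Delta$ for large $m$. In particular, a $(1-\Delta)$-admissible set contains at most one variable from each block.

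**Step 2: the Yes case.** In block $(i,l)$, select $\varsigma=\sigma_i$ and $w=(\sigma_iW_{ik}\sigma_k)_k$. Multiplying this variable by $\sigma_i$ gives

$$
Y_{il}=\sigma_id_{il}\ \oplus\ \frac{\theta\operatorname{Diag}(\sigma)(e_i-W_i)}{\sqrt N}\ \oplus\ \frac{g_i}{\sqrt N}\ \oplus\ \frac{\tau}{\sqrt s}.
$$

By (D.2),

$$
\begin{aligned}
\langle Y_{il},Y_{i'l'}\rangle
&=\mathbf 1\{i=i'\}\Bigl(\mathbf 1\{l=l'\}-\frac1N\Bigr)+\frac1N\Bigl(\mathbf 1\{i=i'\}-\frac1m\Bigr)+\frac{\tau^2}s\\
&=\mathbf 1\{(i,l)=(i',l')\}-\frac{1-\tau^2}s .
\end{aligned}
$$

Moreover, $\sum_ld_{il}=0$, $\sum_i(e_i-W_i)=0$ and $\sum_ig_i=0$. Hence

$$
y=\frac1{\tau\sqrt s}\sum_{i,l}Y_{il}. \tag{D.3}
$$

For $\tau=1$ the selected variables are orthonormal, so $\mathrm{OPT}=1$. For general $\tau$, their correlations are at most $2/s$ in absolute value. The coefficient vector $\beta^*$ given by (D.3) then satisfies

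$$
\sum_{j,k}r_{jk}^2|\beta_j^*\beta_k^*|\le\tau^{-2}(1+4/s).
$$

The rescaled response has squared norm $1/v_0\ge1$. For large $m$, this is the Yes case of Theorem 8.

**Step 3: the No case.** Let $\beta$ use at most one variable in each block. Denote its coefficient in block $(i,l)$ by $\beta_{il}$, and the corresponding member of $\mathcal C_i$ by $w_{il}$. For an unused block, $\beta_{il}=0$ and $w_{il}\in\mathcal C_i$ is arbitrary. Put

$$
\bar\beta_i=\frac1{\sqrt N}\sum_l\beta_{il},\qquad \psi=\frac1{\sqrt N}\sum_{i,l}\beta_{il}w_{il}.
$$

For every $z$, two applications of Cauchy–Schwarz give

$$
\langle\psi,z\rangle\le\sum_i\Bigl(\sum_l\beta_{il}^2\Bigr)^{1/2}\max_{w\in\mathcal C_i}|\langle w,z\rangle|\le\eta\|\beta\|\|z\| .
$$

Thus $\|\psi\|\le\eta\|\beta\|$. Also $\|\bar\beta\|\le\|\beta\|$. The first two components of $X\beta$ therefore have total squared norm

$$
\|\beta\|^2-\|\bar\beta\|^2+\theta^2\|\bar\beta-\psi\|^2\ \ge\ \theta^2(1-2\eta)\|\beta\|^2\ \ge\ (1-4\eta)\|\beta\|^2 .
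$$

The fourth component of $X\beta$ is $\langle y,X\beta\rangle$. Its square is at most $\tau^2\|\beta\|^2$, because $\beta$ has at most $s$ nonzero entries. So for $\beta\ne0$,

$$
\frac{\langle y,X\beta\rangle^2}{\|X\beta\|^2}\le\frac{\tau^2}{\tau^2+1-4\eta}\le\frac{\tau^2}{\tau^2+1}+\varepsilon .
$$

The fit of a set is the maximum of the left side over the vectors $\beta$ supported on it. Since $\tau^2/(\tau^2+1)=1/(1+B)$, this proves the No case of both theorems.

**Step 4: rational standardized data.** The Gram matrix of the rescaled variables and response is rational and positive semidefinite. It can be computed directly from $W$, $G$ and the sets $\mathcal C_i$. Symmetric Gaussian elimination writes it as a sum of rational outer products $zz^\top$ with positive rational weights. Each weight $a/a'=aa'/a'^2$ is a sum of $O(1+\log(aa'))$ rational squares, by the binary expansion of $aa'$. This gives, in polynomial time, a rational data matrix with the required Gram matrix.

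Replace each row $z$ by the four rows $z/2,\ z/2,\ -z/2,\ -z/2$. Add zero rows until the number $n$ of rows is a perfect square, and multiply the matrix by $\sqrt n$. The resulting data are rational, centered and standardized. ∎

*Proof of Corollary 7.* Use the instances of Theorem 6, for which $L(0)=\|y\|^2=1$. Take a rational $\lambda$ with $0<\lambda\le\varepsilon/(2\sqrt s)$.

In the Yes case, (D.3) gives $L(\beta^*)=2\lambda\sqrt s\le\varepsilon$.

In the No case, let $\rho=1-\Delta$. For large $p$, every pair $j\sim k$ has $\mu R_{jk}\ge2$. Hence $L(\beta)\ge\|y-X\beta\|^2+P_\rho(\beta)$ for all $\beta$. By Proposition 1, the right side is at least the squared residual of some $\rho$-admissible model. That residual is at least $1/2-\varepsilon$. ∎
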